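# Classifying the Data Complexity of Limit Datalog by Rule Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit Datalog combines recursion with integer arithmetic by keeping only the best numeric value for each tuple of objects. Fact entailment for positive limit-linear programs is coNP-complete in data complexity, and the known tractable fragments rest on sufficient conditions such as type consistency. We classify all fragments given by finitely many rule *shapes*. A shape fixes the integer coefficients of the limit variables of a rule and leaves its constant terms free. For every finite set of shapes, entailment is PTime-complete, or coNP-complete, or in UP ∩ coUP and at least as hard as mean-payoff games. The case can be computed from the dual polyhedra of the shapes. We also characterise the shapes that can be added to type-consistent programs without losing tractability, assuming PTime ≠ NP. For rules that do not add limit values the boundary is number-theoretic, and our algorithm relies on Baker's theorem on linear forms in logarithms.

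## 1 Introduction

Data analysis tasks such as finding cheapest routes or counting paths need both recursion and arithmetic. This combination makes Datalog undecidable, and Kaminski et al. [2017] introduced *limit Datalog* to avoid the problem. Fact entailment for their *limit-linear* programs is coNP-complete in data complexity. It is in PTime for *stable* programs, which include the syntactically defined *type-consistent* ones. Later work added negation and determined the expressive power of the language [Kaminski et al., 2018; 2022], and extended it to higher orders [Cathcart Burn et al., 2021].

These results leave open a basic question of language design: which arithmetic can be offered without losing tractability? Consider the following rules, where *val* is a max predicate.

$$
\begin{aligned}
\mathit{val}(x,m)\wedge \mathit{val}(y,n)\wedge \mathit{merge}(x,y,z)&\to \mathit{val}(z,m+n) &&(1)\\
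\mathit{val}(x,m)\wedge \mathit{cap}(x,y,s)\wedge(m\le s)&\to \mathit{val}(y,m)&&(2)\\
\mathit{val}(x,m)\wedge \mathit{edge}(x,y)\wedge(10n\le 11m)&\to \mathit{val}(y,n)&&(3)\\
\mathit{val}(x,m)\wedge \mathit{val}(y,n)\wedge \mathit{needs}(x,y,z)\wedge(m\le n)&\to \mathit{val}(z,m)&&(4)
\end{aligned}
$$

They compute a sum, a value capped by the data, a ten per cent increase rounded down, and a minimum. Only rule (1) is type-consistent. We show that rules of the forms (1)–(3) can be mixed freely in polynomial time, whereas form (4) together with (1) or (3) gives coNP-complete programs. Moreover, form (3) is tractable together with $\lfloor 9m/10\rfloor$, but coNP-complete together with $\lfloor 10m/11\rfloor$.

Several special cases have been studied in other settings. Leroux and Sutre [2007] solve integer constraints built from bounded-increasing functions, which cover (1) and (2), in cubically many operations. Gawlitza and Seidl [2007] also allow minima, but obtain no polynomial bound. Minima and translations alone give the max-atom problem, which is equivalent to solving mean-payoff games [Möhring et al., 2004; Bezem et al., 2008; Atserias and Maneva, 2010]; a recent preprint solves these games in quasi-polynomial time [OpenAI, 2026]. When coefficients are part of the input, rounding causes NP-hardness already for two-variable inequalities [Lagarias, 1985; Bordeaux et al., 2011]. Polynomial algorithms are known for interval constraints on remainders modulo harmonic divisors [Deppert et al., 2021], and for inequalities $c^ix-c^jy\le b$ with $c$ fixed [de Vlas, 2024]. Each of these works concerns particular operations, whereas the body of a limit rule can be an arbitrary integer program.

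Our contributions are as follows. We associate a polyhedron with each rule shape, and show that the vertices and edges of these polyhedra determine the data complexity of every finite set of shapes (Theorem 6). We then determine which shapes can be added to the type-consistent fragment (Theorem 8). The classification concerns positive programs whose limit variables have constant coefficients. Its upper bounds hold for every program of a fragment, and its lower bounds for some program of the fragment. All proofs not given in the main text are in the appendix.

## 2 Preliminaries

**Syntax.** We follow Kaminski et al. [2017]. Predicates are *object* predicates, or have one numeric position and are *ordinary* or *limit* predicates. Ordinary numeric predicates are given by facts only. A numeric variable is *ordinary* if it occurs in an ordinary body atom. In a *limit-linear* rule, each numeric term is linear in the remaining numeric variables, with coefficients built from integers and ordinary variables. As in [Kaminski et al., 2018], a numeric variable need not occur in a standard body atom, and it then ranges over all integers. We assume that all limit predicates are max predicates, which can be achieved by negating numbers.

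**Semantics.** A limit fact $B(\mathbf a,k)$ implies $B(\mathbf a,k')$ for all $k'\le k$. A *pseudo-interpretation* lists object and ordinary facts, and gives each $B(\mathbf a)$ a value in $\mathbb Z\cup\{\infty\}$ or no value. The least pseudo-model, called the *closure*, determines the entailed facts. *Semi-grounding* replaces object variables and ordinary variables by constants in all possible ways.

**Complexity.** We study data complexity, with numbers coded in binary. For a fixed limit-linear program, entailment is in coNP [Kaminski et al., 2017], and the finite values of the closure have polynomially many bits [Kaminski et al., 2018, Lemma 8 and Corollary 9]. Rules can be applied in polynomial time [Lenstra, 1983]. By quantifier elimination, every fixed Presburger-definable function is computable in polynomial time. A fragment is in a complexity class if all of its programs are, and it is hard for the class if one of them is.

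**Tools.** We use two classical theorems.

*Proximity* [Cook et al., 1986]. For each integer matrix $A$ there is a constant $\Delta$ with the following property. If $\max\{c\cdot m: Am\le b\}$ is finite both over the reals and over the integers, then each real optimal solution is within distance $\Delta$, in the maximum norm, of an integer optimal solution.

*Baker's theorem* [Baker, 1975, Theorem 3.1]. For each finite set of positive rationals there is a constant $\kappa$ such that every product $\gamma\ne1$ of at most $n$ of them, repetitions allowed, satisfies $|\gamma-1|\ge(n+2)^{-\kappa}$.

Vectors are compared componentwise, and $x<y$ means that all components are smaller. We write $e_j$ for a unit vector and $\mathbf 1_J$ for the indicator vector of a set $J$.

## 3 Shapes of Limit Rules

Type consistency restricts the coefficients of limit variables and ignores all other terms. We define fragments in the same manner.

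**Definition 1.** A *shape* is a triple $(A,c,k)$ with $A\in\mathbb Z^{r\times d}$, $c\in\mathbb Z^d$, and $0\le k\le d$. A rule has this shape if it is of the form
$$\varphi\wedge B_1(\mathbf t_1,m_1)\wedge\dots\wedge B_k(\mathbf t_k,m_k)\wedge(Am\le s)\to C(\mathbf t,\;c\cdot m+s_0).$$
Here the $B_i$ and $C$ are limit predicates, $\varphi$ is a conjunction of object and ordinary atoms, and $m=(m_1,\dots,m_d)$ consists of distinct variables not in $\varphi$. The term $s_0$ and the entries of $s$ are arbitrary terms over the numeric variables of $\varphi$.

For $\Gamma$ a set of shapes, a *$\Gamma$-program* is a limit-linear program in which each rule with a limit head has a shape in $\Gamma$. We always assume that $\Gamma$ contains the shapes of $\varphi\to C(\mathbf t,s_0)$ and $\varphi\wedge B(\mathbf t_1,m)\to C(\mathbf t,m+s_0)$.

Rules with object heads are not restricted. Once $s$ and $s_0$ are fixed to integers $b$ and $b_0$, a rule maps the values $x$ of its limit body atoms to
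$$f(x)=b_0+\sup\{c\cdot m: m\in\mathbb Z^d,\ Am\le b,\ m_i\le x_i\text{ for }i\le k\}.$$
We call these monotone functions *$\Gamma$-functions*. Their growth is governed by linear programming duality.

**Definition 2.** The *dual polyhedron* of $(A,c,k)$ is
$$Q=\{(y,g)\in\mathbb R_{\ge0}^r\times\mathbb R_{\ge0}^k: A^{\mathsf T}y+(g,0)=c\}.$$
A *slope vector* is the part $g$ of a vertex of $Q$, and a *slope* is a positive entry of a slope vector. Two slope vectors are *adjacent* if they belong to the two endpoints of an edge of $Q$.

**Example 3.** Rule (1) has the single slope vector $(1,1)$, and rule (3) has the single slope vector $(11/10)$. Rule (2) has the adjacent slope vectors $(1)$ and $(0)$. Rule (4) has the adjacent slope vectors $(1,0)$ and $(0,1)$.

**Definition 4.** A set of shapes $\Gamma$

- *expands* if the entries of some slope vector sum to more than 1;
- *divides* if some slope is less than 1;
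- *adds* if some slope vector has at least two positive entries;
- has a *moving cap* if there are adjacent slope vectors $g,g'$ and positions $i,j$ with $g_i>g'_i$ and $g_j=0<g'_j$;
- has a *reversible fraction* if, for some coprime $p,q\ge2$, both $p/q$ and $q/p$ are products of slopes;
- is *game-like* if two distinct unit vectors are adjacent slope vectors, or some slope vector with at least two positive entries sums to 1.

Intuitively, a moving cap means that argument $j$ can stop influencing the result and then matter again once argument $i$ has grown. Call a slope *reversible* if it occurs in a product of slopes equal to 1.

**Proposition 5.** *A finite set of shapes has no reversible fraction if and only if all of its reversible slopes are integer powers of one integer $\beta\ge2$. All properties in Definition 4 are decidable for finite sets of shapes.*

We can now state the classification.

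**Theorem 6.** *Let $\Gamma$ be a finite set of shapes. The data complexity of fact entailment for $\Gamma$-programs is as follows.*

1. *It is coNP-complete if $\Gamma$ expands and, in addition, (a) has a reversible fraction, (b) both adds and divides, or (c) has a moving cap.*
2. *It is in UP ∩ coUP and at least as hard as mean-payoff games if $\Gamma$ does not expand and is game-like.*
3. *It is PTime-complete in all other cases.*

**Example 7.** In the following table, $m$ and $n$ are limit values and $s$ comes from the data. Each operation stands for the shape of the obvious rule.

| Operations available together | Data complexity |
|---|---|
| $m+n$, $\min(m,s)$, $\lfloor 11m/10\rfloor$, $60\lfloor m/60\rfloor$, $\min(2m+n,m+2n)$ | PTime |
| $2m$, $3m$, $\lfloor m/2\rfloor$ | PTime |
| $\lfloor 11m/10\rfloor$, $\lfloor 9m/10\rfloor$ | PTime |
| $\lfloor (m+n)/3\rfloor$, $\min(m,\lfloor n/2\rfloor)$ | PTime |
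| $\min(m,n)$, $\lfloor (m+n)/2\rfloor$ | case 2 |
| $\lfloor 11m/10\rfloor$, $\lfloor 10m/11\rfloor$ | coNP-complete |
| $m+n$, $\lfloor m/2\rfloor$ | coNP-complete |
| $\min(2m,m+n)$ | coNP-complete |

In our notation, a rule with a limit head is type-consistent if its semi-ground instances have $k=d$, $A\le0$, and $c\ge0$. The entries of $A$ and $c$ may come from the data, and we then consider only datasets that respect these signs.

**Theorem 8.** *Let $\Gamma$ be a finite set of shapes, and consider $\Gamma$-programs extended with arbitrary type-consistent rules. Fact entailment is PTime-complete in data complexity if $\Gamma$ neither divides nor has a moving cap, and it is coNP-complete otherwise.*

This condition is checked one shape at a time. Thus, unless PTime = NP, there is a unique largest set of shapes that can be added to the type-consistent fragment while keeping every program tractable. It contains the shape of the bandwidth rule of Kaminski et al. [2017], which is that of rule (2).

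## 4 From Entailment to Systems of Inequalities

For a $\Gamma$-function $f$ and a vertex $w=(y,g)$ of its dual polyhedron, let $\ell_w(x)=b_0+y\cdot b+g\cdot x$. Where the linear relaxation of $f$ is feasible, its value is $F(x)=\min_w\ell_w(x)$. A vertex attaining this minimum is *optimal at $x$*. The next lemma transfers information from $F$ to $f$.

**Lemma 9.** *For each finite $\Gamma$, there are positive integers $M$ and $K$ such that the following hold whenever a $\Gamma$-function $f$ is finite at an integer point $x$.*

(a) *At all integer points $x'\ge x$, the function $f$ is finite and $F(x')-K\le f(x')\le F(x')$.*

(b) *If a vertex optimal at $x$ has $g_j=0$ for all $j\in J$, then $f(x+u)\le f(x+K\mathbf 1_J)$ for each integer vector $u\ge0$ supported on $J$.*

(c) *Let $u=\pm\mathbf 1_J$ with $f(x+Ku)$ finite. Then some vertex $w=(y,g)$ satisfies $\ell_w(x)\le f(x)+K$ and $f(x+Mu)\ge f(x)+M\,g\cdot u$.*

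(d) *For $x'\ge x$, each vertex optimal at $x$ is connected to a vertex optimal at $x'$ by a path of edges along which $g\cdot(x'-x)$ strictly decreases. Every vertex of the path is optimal at some point of the segment from $x$ to $x'$.*

(e) *If $\Gamma$ has no moving cap and a vertex optimal at $x$ has $g_j=0$, then $f$ is independent of position $j$ on the set of points above $x+Ke_j$.*

We fix these constants, and take $M$ to be a multiple of all nonzero subdeterminants of the constraint matrices.

A semi-ground rule becomes a *constraint* $x_v\ge f(x)$, where the positions of $f$ are filled with variables. We call $v$ its *head*. A *naive step* raises each variable to the maximum of its current value and the right-hand sides of its constraints. When $\mathbf 1_S$ is used in an argument of $f$, it marks the positions holding variables in $S$.

**Definition 10.** An instance of the *ascent problem* consists of constraints over $n$ variables, a set $S$ of variables containing all heads, an integer start vector $a$, and an integer bound $U$ exceeding all entries of $a$. All right-hand sides must be finite at $a-K\mathbf 1_S$. Let $x^*$ be the least solution above $a$ over $\mathbb Z\cup\{\infty\}$. An *answer* is an integer vector $z$ with $a\le z\le x^*$ such that $z=x^*$ or $z_v\ge U$ for some $v$.

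If a limit body atom has value $\infty$, its variable becomes unconstrained. This replaces $Q$ by its face $g_i=0$, which creates none of the properties in Definition 4. For upper bounds, we thus assume that $\Gamma$ is closed under this operation.

**Lemma 11.** *For each $\Gamma$-program, the closure can be computed in polynomial time in the data, given an oracle for the ascent problem over $\Gamma$-functions. The same holds with added type-consistent rules if the oracle also accepts affine functions with nonnegative integer coefficients.*

## 5 Intractability of Entailment

A *circuit* is built from integer constants, maxima, and $\Gamma$-functions. A *bounded system* consists of constraints $x_v\ge C(x)$, with $C$ a circuit, and of lower and upper bounds on all variables. Solvability of bounded systems over the integers reduces to non-entailment for one fixed $\Gamma$-program (Appendix C).

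A function is *realisable* if a circuit agreeing with it on $[-R,R]^k$ can be constructed in time polynomial in $\log R$. A nonnegative rational linear form $g$ is *definable* if $\lfloor g\cdot x+c\rfloor$ is realisable for each rational $c$.

**Lemma 12.** (a) *All slope vectors are definable. Definable forms are closed under composition, identifying arguments, and setting arguments to zero.*

(b) *For adjacent slope vectors $g,g'$, one can construct in time polynomial in $\log R$ a circuit that is at most $\min(g\cdot x,g'\cdot x)$ on $[-R,R]^k$, with equality at the points of $M\mathbb Z^k$.*

Rounding is the first source of hardness. It lets us test divisibility by powers of two coprime numbers.

**Lemma 13.** *If $\lceil px/q\rceil$ and $\lceil qx/p\rceil$ are realisable for some coprime $p,q\ge2$, then solvability of bounded systems is NP-hard.*

With addition, division, and expansion, no product of slopes needs to equal $3/2$ or $2/3$ exactly, since circuits of polynomial size approximate these numbers exponentially well.

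**Lemma 14.** *If $\Gamma$ adds, divides, and expands, then $\lceil 3x/2\rceil$ and $\lceil 2x/3\rceil$ are realisable.*

A moving cap is a second source of hardness, and it needs no rounding. As in the tiling reduction of Kaminski et al. [2017], a counter passes through numbers that encode candidate solutions. That reduction extracts digits by integer division. Here the digits are instead read from the difference of two values that both grow monotonically with the counter.

**Lemma 15.** *If $\Gamma$ expands and has a moving cap, then solvability of bounded systems is NP-hard.*

**Lemma 16.** *If $\Gamma$ is game-like, then solving mean-payoff games reduces in polynomial time to solvability of bounded systems.*

## 6 Tractability of Entailment

### 6.1 Rules That Do Not Divide

If all slopes are at least 1, then an increase by $M$ is passed on undiminished until a cap is reached. Without moving caps, an argument that has reached its cap never matters again. We can thus accelerate cycles, following the ideas of Leroux and Sutre [2007] and Kaminski et al. [2017].

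**Lemma 17.** *If $\Gamma$ neither divides nor has a moving cap, then the ascent problem is solvable in polynomial time, even with added affine functions with nonnegative integer coefficients.*

### 6.2 Rules That Do Not Add

A constraint is *unary* if all but at most one of the positions of its function are fixed to constants. Such constraints are edges of a graph, and a cycle in this graph can both multiply and divide.

Without reversible fractions, a cycle whose slopes multiply to 1 uses only powers of one integer. We handle all such cycles together by repeated squaring; the tractability of this kind of divisibility structure is also behind the results of Deppert et al. [2021] and de Vlas [2024]. For any other simple cycle, Baker's theorem keeps the product of the slopes an inverse polynomial away from 1, so iteration converges or diverges quickly. Etessami et al. [2014] use such bounds in a related way to compare products of rationals.

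**Lemma 18.** *If $\Gamma$ has no reversible fraction, then the ascent problem for unary constraints is solvable in polynomial time, even if the right-hand sides are only required to be finite at $a$.*

**Lemma 19.** *If $\Gamma$ does not add and has neither a moving cap nor a reversible fraction, then the ascent problem is solvable in polynomial time.*

*Proof.* For each constraint, take a vertex optimal at $a-K\mathbf 1_S$. Its slope vector has at most one positive entry. By Lemma 9(e), above $a$ the constraint is independent of all other positions that hold variables in $S$. Variables outside $S$ never change, so Lemma 18 applies. ∎

### 6.3 Rules That Do Not Expand

Let $\hat x$ be the least vector above $a$ that satisfies the *truncated* constraints $x_v\ge\min(U,f(x))$. It is an answer to the ascent problem. The next lemma is an analogue of the bound of Jurdziński [1998] for games.

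**Lemma 20.** *If $\Gamma$ does not expand, then one can check in polynomial time whether a given vector equals $\hat x$.*

**Lemma 21.** *If $\Gamma$ neither expands nor is game-like, then the ascent problem is solvable in polynomial time.*

*Proof of Theorem 6.* Case 1 follows from Lemmas 12–15 and the general coNP upper bound.

In case 2, hardness is Lemma 16. For membership, run the algorithm of Lemma 11 and answer each oracle call by guessing and checking $\hat x$. Exactly one sequence of guesses passes all checks, and it yields the closure.

In case 3, hardness is inherited from plain Datalog. If $\Gamma$ does not expand, we use Lemma 21. Otherwise, $\Gamma$ has no moving cap and no reversible fraction, and it does not divide or does not add. Hence Lemma 17 or Lemma 19 applies, and Lemma 11 completes the proof. ∎

*Proof of Theorem 8.* The polynomial bound follows from Lemmas 11 and 17. Rule (1) is type-consistent, and its shape adds and expands. Thus coNP-hardness follows from cases 1(b) and 1(c) of Theorem 6. ∎

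## 7 Conclusion and Future Work

We have classified the data complexity of positive limit Datalog for all finite sets of rule shapes, and identified the shapes that can be added to type-consistent programs without causing coNP-hardness. Three matters are outside our results. First, in case 2 of Theorem 6 we give upper and lower bounds but no completeness result. Second, we treat coefficients taken from the data only in type-consistent rules. Third, the degree of the polynomial in Lemma 18 depends on the constant in Baker's theorem, so Lemma 17 is the more promising basis for an implementation.

## References

- A. Atserias and E. Maneva. Mean-payoff games and the max-atom problem. Manuscript, 2010.
- A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.
- M. Bezem, R. Nieuwenhuis, and E. Rodríguez-Carbonell. The max-atom problem and its relevance. In *LPAR*, 2008.
- L. Bordeaux, G. Katsirelos, N. Narodytska, and M. Y. Vardi. The complexity of integer bound propagation. *J. Artif. Intell. Res.*, 40, 2011.
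- T. Cathcart Burn, L. Ong, S. Ramsay, and D. Wagner. Initial limit Datalog: a new extensible class of decidable constrained Horn clauses. In *LICS*, 2021.
- W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.*, 34, 1986.
- J. M. de Vlas. On the complexity of integer programming with fixed-coefficient scaling. In *CP*, 2024.
- M. A. Deppert, K. Jansen, and K.-M. Klein. Fuzzy simultaneous congruences. In *MFCS*, 2021.
- K. Etessami, A. Stewart, and M. Yannakakis. A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing. *ACM Trans. Comput. Theory*, 6(2), 2014.
- T. Gawlitza and H. Seidl. Precise fixpoint computation through strategy iteration. In *ESOP*, 2007.
- M. Jurdziński. Deciding the winner in parity games is in UP ∩ co-UP. *Inf. Process. Lett.*, 68(3), 1998.
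- M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, and I. Horrocks. Foundations of declarative data analysis using limit Datalog programs. In *IJCAI*, 2017.
- M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, and I. Horrocks. Stratified negation in limit Datalog programs. In *IJCAI*, 2018.
- M. Kaminski, E. V. Kostylev, B. Cuenca Grau, B. Motik, and I. Horrocks. The complexity and expressive power of limit Datalog. *J. ACM*, 69(1), 2022.
- J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.*, 14(1), 1985.
- H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8(4), 1983.
- J. Leroux and G. Sutre. Accelerated data-flow analysis. In *SAS*, 2007.
- R. H. Möhring, M. Skutella, and F. Stork. Scheduling with AND/OR precedence constraints. *SIAM J. Comput.*, 33(2), 2004.
- OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.

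## A Proofs for Section 3

**Proof of Proposition 5.** The numbers $\rho$ for which both $\rho$ and $1/\rho$ are products of slopes form a group $G$, which is generated by the reversible slopes. There is no reversible fraction exactly when every element of $G$ above 1 is an integer. In that case $G$ is discrete, so it is trivial or generated by an integer. The converse is immediate.

Vertices and edges of dual polyhedra can be enumerated. Reversibility of a slope is a linear feasibility problem over the vectors of prime exponents. ∎

## B Proofs for Section 4

**Proof of Lemma 9.** Write the constraints on $m$ as $\tilde Am\le(b,x)$, so that $Q=\{w\ge0:\tilde A^{\mathsf T}w=c\}$. Each claim below holds for all sufficiently large $K$.

(a) The integer program is feasible and bounded at $x$, so its relaxation is bounded and $Q\ne\emptyset$. Feasibility is preserved when $x$ grows. The inequalities follow by proximity.

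(b) We have $F(x+u)=F(x)$, so a real optimal solution at $x$ remains optimal at $x+u$. By proximity, some integer optimal solution at $x+u$ is within distance $K$ of it. That solution is feasible at $x+K\mathbf 1_J$.

(c) For each set $I$ of rows and each $u$, consider the linear program $\max\{c\cdot\rho:\tilde A_I\rho\le(0,u)_I\}$. If it is feasible, fix a rational solution $\rho$ that is optimal or, in the unbounded case, has $c\cdot\rho\ge g\cdot u$ for all slope vectors $g$. If it is infeasible, fix an integer vector $h\ge0$ supported on $I$ with $h^{\mathsf T}\tilde A=0$ and $h\cdot(0,u)\le-1$.

There are finitely many such choices. Let $M$ be a common denominator of all $\rho$, and let $K_0\ge M+\|M\tilde A\rho\|_\infty$ for all of them.

Let $m$ be an integer optimal solution at $x$, and let $I$ contain the rows whose slack at $m$ is at most $K_0$. If the program for $I$ were infeasible, then $h\cdot(b,x+Ku)\le K_0\|h\|_1-K<0$, contradicting feasibility at $x+Ku$. So it is feasible, and $m+M\rho$ is an integer solution at $x+Mu$. Hence $f(x+Mu)\ge f(x)+Mc\cdot\rho$.

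In the bounded case, duality gives a vertex $w=(y,g)$ of $Q$ supported on $I$ with $c\cdot\rho=g\cdot u$. The difference $\ell_w(x)-f(x)$ is the inner product of $w$ with the slack vector, so it is at most $K_0\|w\|_1\le K$. In the unbounded case, take a vertex optimal at $x$.

(d) Put $u=x'-x$, and move along the segment while the current vertex stays optimal. If this ends at a point $p\ne x'$, then some vertex optimal at $p$ has a smaller value of $g\cdot u$. Since $g\cdot u\ge0$ on $Q$, the face optimal at $p$ has a bounded edge that leaves the current vertex and decreases $g\cdot u$. Follow this edge and repeat. No vertex recurs, so the process terminates.

(e) Along each edge of the path in (d), some entry $g_i$ decreases. Without moving caps, $g_j$ therefore remains zero. Thus every point above $x$ has an optimal vertex with $g_j=0$, and (b) gives the claim. ∎

**Proof of Lemma 11.** Semi-ground the program, and let $U$ be a number with polynomially many bits that exceeds all finite values of the closure. We maintain a pseudo-interpretation $J$ below the closure, and immediately replace every value of at least $U$ by $\infty$.

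A *pass* first applies each rule once. It then takes the applicable rules with a limit head for which both the head value and the result are finite. These give constraints that are finite at the current vector $a'$ of finite values. A type-consistent rule gives a function that is affine above $a'$, with nonnegative integer coefficients.

The pass solves these constraints in stages. At the current vector $x$, let $S=\{v:x_v\ge a'_v+K\}$. Call the oracle on the constraints with heads in $S$, with start vector $x$, and then perform a naive step with all constraints. Stop if a value reaches $U$ or the step changes nothing. Otherwise the step increased a variable outside $S$, which can happen at most $nK$ times.

Only polynomially many passes can derive a new object fact, make a new rule applicable, give an atom its first value, or produce a new $\infty$. After a pass that does none of these, $J$ is a pseudo-model, and hence the closure. Finite values stay below $U$ and never decrease. Each first value has at most polynomially many more bits than the values present before, so all numbers have polynomial length. ∎

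## C Proofs for Section 5

**Encoding bounded systems.** Give each circuit gate its own variable. Maxima, translations, and lower bounds become constraints of the two shapes that $\Gamma$ always contains. For each shape $\sigma\in\Gamma$, take the rule
$$\mathit{con}_\sigma(y,z,z_1,\dots,z_k)\wedge\bigwedge_{i=0}^r\mathit{rhs}_i(y,s_i)\wedge\bigwedge_{i=1}^k\mathit{val}(z_i,m_i)\wedge(Am\le s)\to\mathit{val}(z,c\cdot m+s_0),$$
and add $\mathit{val}(z,m)\wedge\mathit{upper}(z,s)\to\mathit{goal}(m-s)$. The dataset lists the constraints and the upper bounds. The closure is the least solution of the constraints above the lower bounds. Thus the system is solvable if and only if $\mathit{goal}(1)$ is not entailed.

**Proof of Lemma 12.** Take a vertex or a bounded edge of $Q$, and let $I$ be the set of coordinates that are not identically zero on it. This face is $\{w\in Q:\operatorname{supp}w\subseteq I\}$. Set $b_0=0$, and set $b_i=0$ for the comparison rows in $I$.

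By duality, the linear program consisting of the rows in $I$ has value $g\cdot x$ for a vertex, and $\min(g\cdot x,g'\cdot x)$ for an edge. By Cramer's rule it has an optimal solution of norm $O(R)$, which is integral when $x\in M\mathbb Z^k$. Set all comparison bounds and arguments outside $I$ to a sufficiently large constant of order $R$. This proves (b), and the analogous statement for one slope vector.

Now suppose that circuits compute a function $f\le g\cdot x$ with equality on $P\mathbb Z^k$, for a constant $P$. Then
$$\lfloor g\cdot x+c\rfloor=\max_{\rho\in\{0,\dots,P-1\}^k}\bigl(f(x-\rho)+\lfloor g\cdot\rho+c\rfloor\bigr).$$
Indeed, each term is an integer not exceeding $g\cdot x+c$, and the term with $\rho\equiv x\pmod P$ attains the left-hand side. So $g$ is definable. This applies to slope vectors, and to compositions of definable forms rounded down. The other closure properties are immediate. ∎

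**Proof of Lemma 13.** The constraints $y\ge\lceil px/q\rceil$ and $x\ge\lceil qy/p\rceil$ express $px=qy$. A chain of $e$ such equations expresses $q^e\mid x$, and the reversed chain expresses $p^e\mid x$. With difference constraints, we can therefore require the remainder of $x$ modulo $p^e$ or $q^e$ to lie in any given cyclic interval. All auxiliary variables can be bounded by numbers with polynomially many bits.

Let $a_1,\dots,a_n$ and $s$ be a Subset Sum instance with positive numbers. Choose a power $q^e>s+\sum_ja_j$, and a power $P$ of $p$ with $P>q^e$, both as small as possible. As $P$ is invertible modulo $q^e$, we can compute $w_j\in[1,q^e]$ with $w_jP^{j-1}\equiv a_j\pmod{q^e}$.

Require $0\le x<P^n$ and $x\equiv s\pmod{q^e}$. For each $j$, require the remainder of $x$ modulo $P^j$ to lie in both cyclic intervals
$$[0,(w_j+1)P^{j-1})\qquad\text{and}\qquad[w_jP^{j-1},P^j+P^{j-1}).$$
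These two conditions say that the $j$-th digit of $x$ in base $P$ is $0$ or $w_j$. Thus $x=\sum_j\varepsilon_jw_jP^{j-1}$ with $\varepsilon\in\{0,1\}^n$, and the congruence holds exactly when $a\cdot\varepsilon=s$. ∎

**Proof of Lemma 14.** Let $D$ be the set of positive $d$ for which $dx$ is definable. It is closed under products, and it contains some $\lambda>1$ and some number below 1. Hence it meets every interval $(t/\lambda,t]$ with $t>0$.

Some form $\alpha x+\alpha'y$ with $\alpha,\alpha'>0$ is definable. So $D$ contains $\alpha'(d_0+\alpha d_1+\dots+\alpha^ld_l)$ for all $d_i\in D$. Choosing the $d_i$ greedily removes at least a fraction $1/\lambda$ of the remaining distance to any target at each step. Thus $D$ is dense in the positive reals.

Let $\rho\in\{3/2,2/3\}$. Choose $\mu\in D$ with $\mu<1/24$, and put $t=\rho/\mu$. Choose $\theta\in\alpha D\cap[1/2,2/3]$ and $c_0,c_1\in\alpha'D$ with $c_0\le(1-\theta)t\le c_1$. The two forms $\theta y+c_0x$ and $\theta y+c_1x$ are definable.

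The interval $Z=[c_0/(1-\theta),c_1/(1-\theta)]$ contains $t$ and is covered by $\theta Z+c_0$ and $\theta Z+c_1$. For any $l$, we can thus compute bits $\varepsilon_i$ with $t\in\sum_{i<l}\theta^ic_{\varepsilon_i}+\theta^lZ$. Put
$$y_l=0,\qquad y_i=\lfloor\theta y_{i+1}+c_{\varepsilon_i}x\rfloor.$$
The rounding errors contribute at most $1/(1-\theta)\le3$ to $y_0$. For a suitable $l=O(\log R)$ and all $|x|\le R$, we get $|y_0-tx|\le4$, and so $|\mu y_0-\rho x|<1/6$. Since $\rho x$ has denominator at most 3, we have $\lfloor\mu y_0+5/6\rfloor=\lceil\rho x\rceil$. ∎

**Proof of Lemma 15.**

*A normalised gate.* Take $g,g',i,j$ witnessing the moving cap, and set the other arguments to zero. By Lemma 12(b) and monotonicity, circuits approximate
$$px+\min(qx,q'y),\qquad p=g'_i\ge0,\quad q=g_i-g'_i>0,\quad q'=g'_j>0,$$
from below with constant additive error.

There are definable forms $dx$ and $d'x$ with $qd=q'd'>0$. If $p=0$, take $d=q'$ and $d'=q$. Otherwise $px+q'y$ is definable, and hence so is $pq'(x+y)$. A complete binary tree of such forms, with leaves $x$ or $0$, defines $(pq')^e\,l\,x$ for any $1\le l\le2^e$. This provides every positive rational ratio.

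Substitute $dx$ and $d'y$, and multiply by a power of a definable number above 1. For some fixed rationals $N\ge0$ and $\Lambda\ge4$, we then approximate
$$G(x,y)=\Lambda\bigl(Nx+\min(x,y)\bigr)$$
from below with constant additive error.

*Reading digits.* Let $a_1,\dots,a_n$ and $s$ be a Subset Sum instance with positive numbers, and let $L$ be a positive integer fixed below. Put
$$W=(\Lambda(N+1))^n,\quad W_k=\Lambda^n(N+1)^{k-1},\quad\omega_k=\lceil4W\rceil^kL\sum_ja_j,\quad r_k=\sum_{j\le k}\omega_j.$$
For $\nu\in\{\omega,\ \omega+La,\ \omega-La\}$, let $h_k=\nu_k/W_k$. Since $4\le W_k\le W$ and $\omega_k/2\le\nu_k\le2\omega_k$, we have $r_{k-1}\le h_k\le\omega_k/2$. Define
$$\xi_k(u)=\max(0,\min(h_k,u-r_{k-1})),\qquad\chi_k(u)=\max(\min(u,r_{k-1}),\,u-\omega_k+h_k).$$
For $t\in[0,r_n]$, put $u_n=t$, $u_{k-1}=\chi_k(u_k)-\xi_k(u_k)$, and $\Phi_\nu(t)=\sum_kW_k\xi_k(u_k)$. Explicitly,
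$$u_{k-1}=\begin{cases}u_k&\text{if }u_k\le r_{k-1},\\2r_{k-1}-u_k&\text{if }r_{k-1}\le u_k\le r_{k-1}+h_k,\\\max(r_{k-1}-h_k,\,u_k-\omega_k)&\text{if }u_k\ge r_{k-1}+h_k.\end{cases}$$
By induction $u_k\le r_k$, so $u_0\le0$. If $t=\omega\cdot\varepsilon$ with $\varepsilon\in\{0,1\}^n$, then $u_k=\sum_{j\le k}\varepsilon_j\omega_j$ and $\xi_k(u_k)=\varepsilon_kh_k$. Hence
$$\Phi_\nu(\omega\cdot\varepsilon)=\nu\cdot\varepsilon.\tag{5}$$

Now let $\nu=\omega$, let $t\in[0,r_n]$ be arbitrary, and put $\eta_k=W_k\xi_k(u_k)+u_{k-1}-u_k$. In the three cases above, $\eta_k$ equals
$$0,\qquad(W_k-2)(u_k-r_{k-1}),\qquad\omega_k+u_{k-1}-u_k,$$
respectively. Taking $\varepsilon_k=0$ in the first two cases and $\varepsilon_k=1$ in the third, we get $\eta_k\ge|u_k-u_{k-1}-\varepsilon_k\omega_k|$. Summing over $k$ gives
$$\Phi_\omega(t)-t=|u_0|+\sum_k\eta_k\ge|t-\omega\cdot\varepsilon|.\tag{6}$$

*A circuit for $\Phi_\nu$.* Put $Y_n=0$, $T_n=t$, and
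$$Y_{k-1}=(N+1)Y_k+\xi_k(T_k-Y_k),\qquad T_{k-1}=(N+1)Y_k+\chi_k(T_k-Y_k).$$
Then $u_k=T_k-Y_k$ and $\Phi_\nu(t)=\Lambda^nY_0$. Each right-hand side is a maximum of two terms $NY_k+\min(Y_k+c,T_k+c')$, where a large constant simulates an absent argument of the minimum. So the pairs $\Lambda^{n-k}(Y_k,T_k)$ are computed by $n$ layers of gates $G$, translations, and maxima.

Each layer is monotone and $\Lambda(N+1)$-Lipschitz. Use the approximation of $G$ and round all translations down. We obtain a circuit $C_\nu$ of polynomial size and an integer $E=2^{O(n)}$, independent of $L$, such that $\Phi_\nu-E\le C_\nu\le\Phi_\nu$ and $\Phi_\nu$ is $E$-Lipschitz.

*The reduction.* Set $L=E^2+2E+1$, and take the system
$$0\le t\le r_n,\qquad t\ge C_\omega(t),\qquad t\ge C_{\omega+La}(t)-Ls,\qquad t\ge C_{\omega-La}(t)+Ls.$$
If $a\cdot\varepsilon=s$, then $t=\omega\cdot\varepsilon$ is a solution by (5). Conversely, for any solution $t$, inequality (6) gives an $\varepsilon$ with $|t-\omega\cdot\varepsilon|\le E$. By (5) and the Lipschitz bound, the last two constraints imply $L\,|a\cdot\varepsilon-s|\le E^2+2E$. Hence $a\cdot\varepsilon=s$. ∎

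**Proof of Lemma 16.** Integer solvability of constraints $z\ge\min(x,y)+c$ is the max-atom problem with all variables negated, so it is polynomially equivalent to solving mean-payoff games. A solvable instance has a solution in $[0,\sum|c|]$ [Bezem et al., 2008].

Suppose that two distinct unit vectors are adjacent. Replace each minimum by the circuit of Lemma 12(b), and multiply all constants and bounds by $M$. Solutions of the original system scale up to solutions of the new one. Conversely, dividing a solution of the new system by $M$ and rounding down solves the original one.

Otherwise, identifying arguments yields a definable form $\alpha x+(1-\alpha)y$ with $1/2\le\alpha<1$. Put $x_0=\max(x,z)$ and $x_{i+1}=\lceil\alpha z+(1-\alpha)x_i\rceil$. If $x_i-z=0$, the difference stays zero. If it is positive, it stays positive and is at least halved, up to rounding. After $O(\log R)$ steps we obtain $x'$, which equals $z+1$ if $x>z$ and $z$ otherwise. Define $y'$ likewise. Then $z\ge\lfloor\alpha x'+(1-\alpha)y'\rfloor$ holds exactly when $z\ge\min(x,y)$. ∎

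## D Proofs for Section 6

All algorithms below stop as soon as a value reaches $U$. We call a value $t$ *sound* at $v$ if $t\le x^*_v$.

**Proof of Lemma 17.** Say that $f$ *stalls* at a point $p$ in position $j$ if $f(p+Me_j)<f(p)+M$. We claim that $f$ is then independent of position $j$ above $p+(2K+1)e_j$. This is clear for the added affine functions.

For a $\Gamma$-function, Lemma 9(c) gives a vertex $w$ with $\ell_w(p)\le F(p)+K$ and $g_j<1$. As $\Gamma$ does not divide, $g_j=0$. Thus $F(p')\le F(p)+K$ for $p'=p+(K+1)e_j$. A vertex optimal at $p'$ must have a zero in position $j$, since otherwise $F(p)\le F(p')-(K+1)$. The claim follows from Lemma 9(e).

The algorithm works in blocks. Each block *charges* one position of one constraint, and a position is *dead* after $2K+2$ charges. We maintain that, above the current vector, each constraint is independent of its dead positions.

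A block performs $T=nM+1$ naive steps, giving $x^0\le\dots\le x^T$. If $x^T=x^{T-1}$, we return this vector. Otherwise, trace the last increase backwards. If a constraint increases a variable in step $i+1\ge2$, then one of its non-dead positions holds a variable that increased in step $i$. We obtain variables $v_1,\dots,v_T$ such that $v_i$ increases in step $i$, to the value $z_i=x^i_{v_i}$, and $z_{i+1}=\psi_i(z_i)$. Here $\psi_i$ is a constraint function restricted to a non-dead position, with the other arguments fixed as in $x^i$.

Some variable occurs $M+1$ times. So there are $s<t$ with $v_s=v_t$ and $z_t\ge z_s+M$. Let $l\ge0$ be least such that, for some $i\in[s,t)$, either $\psi_i$ stalls at $z_i+lM$ or $z_i+lM\ge U$. For each $i$, the least such number is a fixed Presburger-definable function of the parameters, or trivial to find in the affine case. So $l$ is computable in polynomial time.

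For all $l'\le l$ and $i\in[s,t)$ we have $\psi_i(z_i+l'M)\ge z_{i+1}+l'M$. Going round the cycle repeatedly shows that each $z_i+lM$ is sound at $v_i$. We raise the variables to at least these values. Unless $U$ is reached, we charge a position that stalls.

After the first charge of a position, the current arguments lie above a point at which it stalls. Each later charge occurs in a block in which its variable increased. The claim therefore preserves the invariant, and the number of blocks is linear in the number of positions. ∎

**Proof of Lemma 18.** Regard a constraint $x_v\ge\psi(x_u)$ as an edge from $u$ to $v$.

*Step 1: periodic functions.* Call a monotone function $\psi:\mathbb Z\to\mathbb Z$ *periodic of slope $\alpha$* if $\psi(t+M)=\psi(t)+\alpha M$ for all $t$.

The relaxation $\Psi$ of an edge function $\psi$ is concave on $[a_u,\infty)$, with boundedly many breakpoints. Suppose that it has slope $\alpha$ on $[t-K',t+M+K']$, for a large constant $K'$. Each $\ell_w$ lies above $\Psi$. Hence, if $\ell_w$ is within $K$ of $\Psi$ at $t$ or $t+M$, its slope differs from $\alpha$ by at most $K/K'$, and so equals $\alpha$. Applying Lemma 9(c) upwards at $t$ and downwards at $t+M$ gives $\psi(t+M)=\psi(t)+\alpha M$.

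We can thus split $[a_u,\infty)$ into boundedly many intervals, some of them singletons, on each of which $\psi$ is constant or agrees with a periodic function whose slope is a slope of $\Gamma$.

We proceed in phases. At the current vector $x$, replace each edge function by the function for the interval containing $x_u$. Let $V_u$ be the least of $U$ and the first integers beyond these intervals. A replaced edge maps sound values below $V_u$ to sound values. Apply the constant edges once and discard them.

It suffices to compute a sound vector above $x$ that either solves the periodic system or fails to satisfy $x<V$. If a solution satisfies $x<V$, it is $x^*$. Otherwise a variable has reached $U$ or left an interval, so there are only linearly many phases.

In the rest of the proof, $a<V$ denotes the start vector of a phase. We subdivide loops using identity edges, and let $n$ be the resulting number of nodes. A walk has a function, obtained by composition, and a slope, obtained by multiplication. Its *value* on a vector is the result of applying its function to the entry of its first node.

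*Step 2: powers of one integer.* Let $\beta$ be as in Proposition 5. The *cover* has nodes $(v,l)$, where the *level* $l$ satisfies $|l|\le L$. Here $L=O(n)$ is such that all products of at most $n$ slopes lie in $[\beta^{-L},\beta^L]$. Each edge from $u$ to $v$ of slope $\beta^i$ gives edges from $(u,l)$ to $(v,l+i)$. Node $(v,l)$ inherits the current value and the threshold of $v$. We show how to solve the cover, or soundly reach a threshold, in polynomial time.

A walk in the cover is *descending* if its last node has minimum level on it, and *ascending* if its first node does. Every walk splits into a descending and an ascending walk. Define sets of walks as follows.

- $\mathcal V_0$ contains the walks with at most one edge.
- $\mathcal W_i$ contains the concatenations of a descending and an ascending walk from $\mathcal V_i$.
- $\mathcal V_{i+1}=\mathcal W_i\mathcal W_i$.

By induction, these sets are closed under taking subwalks, and $\mathcal V_i^2\subseteq\mathcal V_{i+1}\subseteq\mathcal V_i^4$. Let $\Theta_i(x)$ assign to each node the largest value on $x$ of a walk in $\mathcal V_i$ ending there. Then $\Theta_0$ is the naive step, and $\Theta_i^2\le\Theta_{i+1}\le\Theta_i^4$.

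Consider two nodes whose levels differ by $e\ge0$. The function $\phi$ of a descending walk between them satisfies $\phi(t+M\beta^e)=\phi(t)+M$, because the shift is a multiple of $M$ at every node of the walk. For an ascending walk, $\phi(t+M)=\phi(t)+M\beta^e$. Pointwise maxima inherit these identities. For each pair of nodes, we can therefore store the maximum over the ascending walks in $\mathcal V_i$ by $M$ values. We store the maximum over the descending walks by the $M$ least arguments at which it reaches $0,\dots,M-1$.

The descending walks in $\mathcal V_{i+1}$ ending at $z$ are exactly the concatenations of four walks from $\mathcal V_i$, alternately descending and ascending, that end at $z$ and whose endpoints have level at least that of $z$. Their maximum can be evaluated from the tables for $\mathcal V_i$ by trying all triples of intermediate nodes. The new table is found by binary search. Ascending walks and $\Theta_{i+1}$ are handled in the same way. Walks in $\mathcal V_i$ have at most $4^i$ edges, and their subwalks have slope at most $\beta^{2L}$. So the time and the length of all numbers are polynomial in $i$ and the input size.

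Choose the least $i_0$ such that $2^{i_0}$ exceeds the sum of the entries of $V-x$ in the cover. If $\Theta_i(x)<V$, then $\Theta_i(x)$ is sound, because $\mathcal V_i$ is closed under prefixes. If $\Theta_{i_0}(x)<V$, then naive iteration has converged and this vector solves the cover.

Otherwise, for $i=i_0-1,\dots,0$, replace $x$ by $\Theta_i(x)$ for as long as the result is below $V$. This happens at most three times for each $i$, since $\Theta_{i+1}\le\Theta_i^4$. At the end, $\Theta_0(x)$ is sound and reaches a threshold.

*Step 3: arbitrary slopes.* A *round* solves the cover, raises each $x_v$ to the largest value of a node $(v,l)$, and performs a naive step with all edges. It ends the phase as soon as a threshold is reached.

Call a walk *balanced* if all of its closed subwalks have slope 1. By repeatedly jumping to the last visit of the current node, we split a balanced walk into at most $n$ closed walks separated by single edges. Each of these closed walks uses only reversible slopes. Each of its prefixes has the slope of a simple path, so it lifts to the cover starting at level 0. Hence $n$ rounds dominate every balanced walk.

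The *cost* of a walk is the least number of balanced walks into which it splits. Let $x^r_v$ be the supremum of the values on $a$ of walks of cost at most $r$ that end in $v$, with $x^0=a$. Unless the phase has ended, $nr$ rounds yield a vector between $x^r$ and the least solution of the periodic system.

The slope of a walk of cost at most 2 is a product of at most $2n$ slopes. By Baker's theorem, there is a $\delta\in(0,1/2]$ with $1/\delta$ polynomial in $n$ such that each such slope $\gamma\ne1$ satisfies $|\gamma-1|\ge\delta$. Put $H=\max_v(V_v-a_v)$, let $J$ be least with $(1+\delta)^J>H$, and set
$$E=6nM,\qquad D=\lceil2E/\delta\rceil+2,\qquad R=3J+6nD+3.$$
All of $J$, $D$, and $R$ are polynomially bounded.

**Claim.** *If $x^{R+3J}<V$, then $x^R=x^{R-1}$.*

Single edges are balanced, so $x^R$ is then the least solution of the periodic system. Thus $n(R+3J)$ rounds suffice, and it remains to prove the claim.

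We first bound rounding errors. A monotone function with $\phi(t+P)=\phi(t)+P'$ satisfies $|\phi(t')-\phi(t)-(P'/P)(t'-t)|\le P'$. For an edge, we can take $P'$ to be $M$ times its slope. For a closed walk of slope 1, we can take $P=P'$ to be $M$ times the largest slope of its suffixes, as all these slopes are powers of $\beta$. A walk of cost at most 3 splits into at most $6n$ such parts. If it has function $\phi$, slope $\gamma$, and all suffix slopes at most $\sigma$, then composing these bounds gives
$$|\phi(t')-\phi(t)-\gamma(t'-t)|\le E\sigma.\tag{7}$$

Suppose that $x^R_v>x^{R-1}_v$. Take a shortest walk $\pi_1\cdots\pi_R$, with each $\pi_r$ balanced, that ends in $v$ with a value above $x^{R-1}_v$. For $r\ge2$, every value $t$ that it takes at a node $z$ within $\pi_r$ satisfies
$$x^{r-2}_z<t\le x^r_z.\tag{8}$$
Indeed, if the first inequality failed, replacing the prefix would give a walk of cost at most $R-1$ with no smaller value.

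Similarly, $\pi_r\pi_{r+1}$ is not balanced. So it contains a closed subwalk of slope $\gamma\ne1$. This subwalk increases the value, since otherwise we could delete it. Rotate it to start at a point where its prefix slope is smallest. Let $z$ be the node at that point, $t$ the value there, and $\phi$ the function of the rotated walk. By monotonicity, $\phi(t)\ge t$. The rotated walk has cost at most 3, and its suffix slopes are at most $\max(1,\gamma)$.

If $\gamma<1$, then (7) gives $t-\phi(s)\le\gamma(t-s)+E$ for $s\le t$, while $\phi(s)\ge t$ for $s\ge t$. Iterating $\phi$ from $a_z$ for $J$ steps shows that $t-x^{3J}_z\le\gamma^JH+E/\delta<D$. For $r\ge3J+2$, inequality (8) then yields
$$x^{3J}_z<t<x^{3J}_z+D.$$

If $\gamma>1$, put $D'=\gamma E/(\gamma-1)\le2E/\delta$. By (7), we have $\phi(s)-t-D'\ge\gamma(s-t-D')$ for $s\ge t$. If $x^R_z\ge t+D$, then $J$ iterations would give $x^{R+3J}_z\ge t+\gamma^J>V_z$, contrary to the assumption. Hence
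$$x^R_z-D<t\le x^R_z.$$

There are thus at most $2nD$ possible pairs $(z,t)$ for $r\ge3J+2$. By (8), however, the indices $r=3J+2+3i$ with $0\le i\le2nD$ give pairwise distinct pairs. This contradiction proves the claim and the lemma. ∎

**Proof of Lemma 20.** For $x\ge a$, apply Lemma 9(c) at $x+M\mathbf 1_S$ with $u=-\mathbf 1_S$. Its hypothesis holds because $f$ is finite at $a-K\mathbf 1_S$. As $\Gamma$ does not expand, we obtain
$$f(x+M\mathbf 1_S)\le f(x)+M.\tag{9}$$
Hence $\hat x+lM\mathbf 1_S$ solves the truncated constraints for each $l\ge0$.

Given $z$, check that $z\ge a$, that $z$ agrees with $a$ outside $S$, and that it solves the truncated constraints. Then check that truncated naive iteration from $\max(a,z-M\mathbf 1_S)$ reaches $z$. The iteration stays below $z$, so it stabilises within $nM$ steps. Clearly $\hat x$ passes these checks.

If $z$ passes, then $z\ge\hat x$. Let $l\ge0$ be least with $z\le\hat x+lM\mathbf 1_S$. If $l\ge1$, then the iteration starts below the solution $\hat x+(l-1)M\mathbf 1_S$. It stays below that solution, contradicting the choice of $l$. Thus $z=\hat x$. ∎

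**Proof of Lemma 21.** Each slope vector is a unit vector or has sum at most $\gamma$, for a constant $\gamma<1$. Moreover, no two distinct unit vectors are adjacent. All slopes are at most 1, so there is no reversible fraction.

At the current vector $x\le\hat x$, replace each constraint by its unary restrictions, one for each position, with the other arguments fixed as in $x$. Constraints without positions are kept. Solve this system from $x$ using Lemma 18. Unless $U$ is reached, we obtain its least solution $x'$, and $x\le x'\le\hat x$. We repeat this round until $x'=x$.

Let $E=\|\hat x-x\|_\infty$, and let $\delta$ be the least multiple of $M$ with $\delta\ge\gamma E+2K$. We show that $z=\min(\hat x,x'+\delta\mathbf 1_S)$ solves the truncated constraints. Since $z\le\hat x$, it suffices to prove $f(z)\le x'_v+\delta$ for each constraint $x_v\ge f(x)$.

We work in the argument space of $f$. Let $x^\circ=x-K\mathbf 1_S$. Write $x^{(i)}$ and $p^{(i)}$ for $x$ and $x^\circ$, respectively, with position $i$ raised to its value in $x'$. By the choice of $x'$, we have $f(x)\le x'_v$ and $f(x^{(i)})\le x'_v$ for all $i$.

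Suppose first that a vertex with slope sum at most $\gamma$ is optimal at $x^\circ$, or at a point of a segment from $x^\circ$ to some $p^{(i)}$. Call this point $p$, and let $g$ be the slope vector. By Lemma 9(a), $F(p)\le x'_v+K$. Therefore
$$f(z)\le F(p)+g\cdot(z-p)\le x'_v+K+\gamma(E+K)\le x'_v+\delta.$$

Otherwise, a vertex optimal at $x^\circ$ has slope vector $e_i$ for some $i$. All vertices on the path of Lemma 9(d) from $x^\circ$ to $p^{(i)}$ have unit slope vectors, so all of these equal $e_i$. Apply Lemma 9(b) at $p^{(i)}$, with $J$ the set of positions other than $i$ that hold variables in $S$. This gives $f(x')\le f(x^{(i)})\le x'_v$. By (9), $f(z)\le f(x'+\delta\mathbf 1_S)\le x'_v+\delta$.

It follows that $\hat x\le z$, and so
$$\|\hat x-x'\|_\infty\le\gamma E+2K+M.$$
After polynomially many rounds, the distance to $\hat x$ is bounded by a constant. Each further round increases some variable unless $x$ is already a solution, so $O(n)$ more rounds suffice. ∎
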